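# The Sample Complexity of Extrapolating off a Subspace with Log-Concave Pre-Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional super-resolution models an outcome as $Y=g\{\beta^\top(X+\epsilon)\}$ and relies on the noise $\epsilon$ to carry the fit beyond the training domain. In its motivating application, simulated training inputs conserve mass and measured inputs do not. The training covariates then lie in a subspace of $\mathbb R^d$, of dimension $r$ and codimension $q$, which the test covariates leave. We determine the cost of this shift for a scalar outcome, an unknown increasing link, a known isotropic log-concave noise law, and an index with a fixed share of its length in the subspace. Put $L=q^{2/3}\min(q,r)^{1/3}$. For every such noise law, design and estimator, a small constant worst-case error requires $ce^{cL}$ observations. Conversely, we construct a log-concave noise law for which $d^Ce^{CL/\delta^2}$ observations give error $\delta$. With the most favorable noise, the sample complexity at fixed accuracy is therefore $\exp\{\Theta(d^{2/3})\}$ for training data on a line, and $\exp\{\Theta(d)\}$ when $q$ and $r$ are both proportional to $d$. The proof also shows that every isotropic log-concave law has two orthogonal directions whose marginals are within $Ce^{-cd}$ in total variation, and that this exponential order is optimal.

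## 1 Introduction

4D Flow MRI measures blood velocity in vivo, but at low resolution. Super-resolution models for these images are usually trained on computational fluid dynamics (CFD) simulations, because paired data are scarce. Wen and Jiang (2026) point out that downsampled simulations obey mass conservation, while measured images often violate it. To bridge such gaps they propose a distributional super-resolution (DSR) model, which adds noise to the input before applying the unknown map. For the single-index version they state an extrapolability theorem and a consistency theorem.

Their consistency theorem requires the training domain to contain a segment of every coordinate axis. A conservation law excludes this. For example, a velocity patch on a periodic grid of $M$ voxels has $3M$ entries, and a vanishing forward-difference divergence imposes $M-1$ independent linear constraints. We ask whether the guarantees can be extended to a training domain contained in a proper subspace $V$.

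With standard Gaussian noise they cannot, since reflecting $\beta$ in $V$ leaves the law of the training data unchanged. For other noise laws the answer is not evident. In the DSR model, the same vector $\beta$ multiplies the covariate and a $d$-dimensional noise. The shape of the law of $\beta^\top\epsilon$ can therefore reveal the effect of a covariate that never varies in training. Since the method lets the analyst select the noise, one may hope that a good selection removes the problem.

In this paper, we find how much any log-concave noise can achieve, granting that the model is correctly specified. Let $V$ have dimension $r$ and codimension $q$, and put
$$
m=\min(q,r),\qquad L=q^{2/3}m^{1/3}.
$$
First, for every isotropic log-concave noise we find two orthogonal indices that cannot be distinguished from fewer than $ce^{cL}$ observations in $V$. This holds even with a known linear link and a sequential design. Second, we construct such a noise under which the model is globally extrapolable from $V$, provided that a fixed share of $\beta$ lies in $V$. For this noise, $d^Ce^{CL/\delta^2}$ observations give error $\delta$ on the unit ball, even with an unknown link. Thus the axis condition can be dropped, but only at an exponential price, and we identify the order of the exponent.

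Section 2 reviews related work, and Section 3 gives the model and the results. Section 4 describes the noise law and estimator that attain the bound. Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Related Works

**Extrapolation with pre-additive noise** was introduced by Shen and Meinshausen (2025) under the name engression, with a theory that is mainly univariate. Šola, Shen and Bühlmann (2026) identify models with several indices from axis-aligned data. Their design, like that of Wen and Jiang, covers every axis. Huang, Xu and Zhu (2026) and Chen, Guo and Shen (2026) obtain convergence rates for engression under the training distribution. None of these results concerns directions outside the span of the design. Inside the span, the model is a transformation model, and recovery of the link up to an affine map is classical (Horowitz, 1996). Our Lemma 5 is a quantitative form of that fact.

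**Unlinked linear regression** seeks to recover $\beta$ from the laws of a vector $Z$ and of $\beta^\top Z$. Azadkia and Balabdaoui (2024) and Balabdaoui, Slawski and Steffani (2025) note that this fails for Gaussian $Z$ and give non-Gaussian laws for which it succeeds. The idea of identification through shape is thus known. Our contribution is the dependence of its cost on the dimension, for the best law in the class.

**Marginals of log-concave laws** are close to Gaussian in most directions, and hence close to each other. The rates are polynomial in $1/d$ (Klartag, 2007; Bobkov, Chistyakov and Götze, 2020), so they give only polynomial lower bounds for our problem. We obtain exponential closeness for a suitably chosen pair of directions, and we know of no earlier result of this kind. Letwin and Mikulincer (2026) and Giannopoulos, Pafis and Tziotziou (2026) construct sub-Gaussian directions. We need to control only one moment, but along an odd continuous family of directions.

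Several of our tools are borrowed. The smoothing effect of random projections is a standard Fourier argument (Peres and Schlag, 2000). The Borsuk–Ulam theorem is a classical source of lower bounds in approximation theory (DeVore, Howard and Micchelli, 1989). We also use the volume estimate of Paouris (2006) and the slicing theorem of Klartag and Lehec (2025).

## 3 Model and Theoretical Results

### 3.1 The DSR model with constrained covariates

We write $|\cdot|$ for the Euclidean norm, $\pi_E$ for the orthogonal projection onto $E$, TV for the total variation distance, and $D$ for the supremum distance between distribution functions. The letters $c,C$ denote positive universal constants that may change from line to line.

Let $W=V^\perp$, with $r,q\ge1$. Fix orthonormal bases $e_1,\dots,e_r$ of $V$ and $w_1,\dots,w_q$ of $W$. We observe
$$
Y_i=g\{\beta^\top(X_i+\epsilon_i)\},\qquad X_i\in V,\qquad i=1,\dots,n.
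$$
A *design* is any rule for choosing the $X_i$, possibly at random and using earlier observations. Each $\epsilon_i$ is an unobserved copy of $\epsilon$, independent of $X_i$ and of the past. The law of $\epsilon$ is known and *isotropic*, meaning that it has mean zero and identity covariance. Distances are thus measured in units of the noise.

The model class is
$$
\mathcal M=\{(g,\beta): g \text{ continuous and strictly increasing},\ |\beta|=1,\ |\pi_V\beta|\ge 1/2\}.
$$
The scale of $\beta$ can be absorbed in $g$. The last restriction ensures that the training covariates affect the outcome. Let $P_x$ be the law of $g\{\beta^\top(x+\epsilon)\}$.

**Definition 3.1 (Extrapolation risk).** For a given noise law and design, the risk of an estimator $\widehat P$ is
$$
\mathcal R(\widehat P)=\sup_{(g,\beta)\in\mathcal M}\ \mathbb E\sup_{x\in\mathbb R^d,\ |x|\le1}D(\widehat P_x,P_x).
$$

### 3.2 Lower bound

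We consider two alternative conditions on the isotropic noise.

**(C1)** The density of $\epsilon$ is log-concave.

**(C2)** In some orthonormal basis, $\epsilon$ has independent coordinates. Each has a density bounded by $A$ and a moment generating function bounded by $e^{A^2t^2/2}$.

Put $\Lambda=L$ under (C1) and $\Lambda=q$ under (C2). Under (C2), constants may depend on $A$.

**Theorem 1 (Indistinguishable indices).** *Assume (C1) or (C2). There are unit vectors $v\in V$ and $\theta\in W$ such that the orthogonal unit vectors $\beta_\pm=(v\pm\theta)/\sqrt2$ satisfy*
$$
\mathrm{TV}(\beta_+^\top\epsilon,\ \beta_-^\top\epsilon)\le Ce^{-c\Lambda}.
$$

The two indices agree on $V$ and have opposite effects along $\theta$. This leads to a lower bound for the conditional law, and also for the conditional mean, which is the prediction used by DSR.

**Theorem 2 (Lower bound).** *Assume (C1) or (C2), and let $1\le n\le ce^{c\Lambda}$. The following hold for every design, even if $g$ is known to be the identity.*

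*(a) Every estimator has $\mathcal R(\widehat P)\ge1/9$.*

*(b) Let $Q$ be a test distribution with $\int(w^\top x)^2\,dQ(x)\ge\sigma^2$ for all unit $w\in W$. Every estimator $\widehat\mu$ of the conditional mean $\mu(x)=\beta^\top x$ has $\sup_\beta\mathbb E\|\widehat\mu-\mu\|_{L^2(Q)}\ge2\sigma/3$.*

*Remark.* Condition (C1) allows dependence, asymmetry and exponential tails. It also covers the uniform law on every symmetric convex body in isotropic position, which is symmetric and bounded as in the consistency theorem of Wen and Jiang. The proof of Theorem 1 uses only that $V$ and $W$ are orthogonal. Hence part (a) persists, with other constants, if the design may also use $q/2$ prespecified points outside $V$, as in a small fine-tuning sample. It suffices to replace $W$ by its subspace orthogonal to those points.

### 3.3 A matching upper bound

Let $\mathcal A=\{te_i:0\le t\le1,\ 1\le i\le r\}\subset V$.

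**Theorem 3 (Extrapolability and estimation).** *There is an isotropic noise law satisfying (C1), depending only on $V$, with the following properties.*

*(a) Two members of $\mathcal M$ with the same $P_x$ for all $x\in\mathcal A$ are equal. In particular, they have the same $P_x$ for all $x\in\mathbb R^d$.*

*(b) For each $n$ there are a fixed design in $\mathcal A$ and an estimator such that, for all $0<\delta\le1/2$,*
$$
\mathcal R(\widehat P)\le2\delta+d^Ce^{CL/\delta^2}n^{-1/96}.
$$

Let $n^*(\delta)$ be the least $n$ for which some isotropic log-concave noise, design and estimator have risk at most $\delta$. Theorem 2(a) and Theorem 3(b), the latter applied with $\delta/3$, give the main conclusion.

**Corollary 1 (Sample complexity).** *For $0<\delta\le1/10$,*
$$
ce^{cL}\le n^*(\delta)\le d^Ce^{CL/\delta^2}.
$$
*In particular, if $\delta$ is fixed, $d\to\infty$ and $q\ge\log d$, then*
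$$
\log n^*(\delta)\asymp q^{2/3}\min(q,r)^{1/3}.
$$

*Remark.* The exponent comes from a count of degrees of freedom. Up to an error $e^{-p}$, the marginals in the proof occupy an interval of length about $\max(\sqrt p,p/\sqrt r)$ and contain frequencies up to about $\sqrt p$. They are therefore described by about $\max(p,p^{3/2}/\sqrt r)$ numbers. This count reaches the number $q$ of hidden coefficients at $p=L$. For the divergence constraint of Section 1, $L=M-1$, so the cost is exponential in the number of voxels.

The same arguments give a statement that does not involve regression.

**Corollary 2 (Closest orthogonal marginals).** *Let $d\ge2$. For every isotropic log-concave $\epsilon$ in $\mathbb R^d$ there are orthogonal unit vectors $\beta,\tilde\beta$ with $\mathrm{TV}(\beta^\top\epsilon,\tilde\beta^\top\epsilon)\le Ce^{-cd}$. For some isotropic log-concave $\epsilon$, all unit vectors satisfy $\mathrm{TV}(\beta^\top\epsilon,\tilde\beta^\top\epsilon)\ge e^{-Cd}|\beta-\tilde\beta|$.*

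## 4 A Framework That Attains the Bound

### 4.1 Construction of the noise

Take $H=V$ if $r\le q$ and $H=W$ otherwise, so that $\dim H=m$. Write $z=(z_1,z_2)\in H\times H^\perp$, and let $\phi_\gamma$ be the $N(0,\gamma I)$ density on $H^\perp$. Our Fourier convention is $\widehat f(\zeta)=\int e^{i\zeta^\top z}f(z)\,dz$.

* **Step 1. Base law.** Let $f_0(z)=\rho(z_1)\phi_1(z_2)$, where $\rho\propto e^{-\Phi}$ and $\Phi(z_1)=\alpha\sqrt m\,(m+|z_1|^2)^{1/2}$. Choose $\alpha>0$ so that $\rho$ is isotropic.

* **Step 2. One wave for each hidden coordinate.** Put $\gamma=1-1/(2d)$. For $0\le j\le q$, let $\chi_j$ be the function on $H$ with Fourier transform $e^{-\gamma|\zeta|^2/2}\cos(j|\zeta|/\sqrt L)$. Define
$$
\psi(z)=-\sum_{j=1}^q\partial_{w_j}\big[\{\chi_j(z_1)-\chi_0(z_1)\}\phi_\gamma(z_2)\big].
$$

* **Step 3. Perturbation.** The noise density is $f=f_0+\eta\psi$, with $\eta$ as in Lemma 4.

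The coordinates $w_j^\top\beta$ then appear as coefficients of a cosine series in the characteristic function of $\beta^\top\epsilon$.

### 4.2 Estimation and prediction

Let $k_n=\lceil n^{1/4}\rceil$ and $\Gamma=\{(l/k_n)e_i:0\le l\le k_n,\ 1\le i\le r\}$. Take $n_0=\lfloor n/|\Gamma|\rfloor$ observations at each $x\in\Gamma$, and let $\mathbb P_x$ be their empirical law. Choose $(\widehat g,\widehat\beta)\in\mathcal M$ to minimize $\max_{x\in\Gamma}D(P_x,\mathbb P_x)$ to within $1/n$. Choosing from a countable family that is dense for this criterion makes the rule measurable. The prediction $\widehat P_x$ is the law of $\widehat g\{\widehat\beta^\top(x+\epsilon)\}$.

## 5 Conclusion, limitations and discussion

A suitable noise law makes the single-index DSR model extrapolable across a linear conservation law. No log-concave noise makes this cheap, and Corollary 1 gives the order of the optimal exponent. The lower bound applies to all estimators, including networks trained with the energy loss. It also applies to any larger model that contains the linear single-index model.

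The results have several limitations. The constants are not explicit, so the bounds describe growth with the dimension and do not assess a particular data set. The noise in Theorem 3 is asymmetric and unbounded. We do not claim that symmetric bounded noise attains the same exponent, or that the bound under (C2) is sharp. The estimator is not computationally efficient, and the power $1/96$ is not optimized.

Finally, the constraint is assumed to be exact. If the training covariates may lie within distance $\Delta$ of $V$, the same coupling under (C1) gives only the threshold $c\min(e^{cL},1/\Delta)$. This suggests that training data which violate the constraint in many directions are more valuable than a better log-concave noise.

## Appendix A. Preliminaries

Write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $B$ for a Euclidean unit ball. The volume radius of a body $K$ in a $j$-dimensional space is $\operatorname{vrad}K=(\operatorname{vol}K/\operatorname{vol}B)^{1/j}$. The centroid body $K_p(Z)$ of a random vector $Z$ is the symmetric convex body with support function $\theta\mapsto\|\theta^\top Z\|_p$. It satisfies $\pi_EK_p(Z)=K_p(\pi_EZ)$. We use the following published facts.

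**(F1)** Log-concavity is preserved by linear maps and convolution. An isotropic log-concave density on $\mathbb R^j$ is bounded by $C^j$ (Klartag and Lehec, 2025).

**(F2)** If $Z$ is isotropic and log-concave in $\mathbb R^j$, then $\operatorname{vrad}K_p(Z)\le C\sqrt p$ for $2\le p\le j$ (Paouris, 2006, Theorem 6.2). Also $K_p(Z)\subset C(p/p')K_{p'}(Z)$ for $1\le p'\le p$. See Klartag and Milman (2012, (1.7) and (2.3)).

**(F3)** If a vector has independent coordinates with densities bounded by $A$, then each $j$-dimensional orthogonal projection has density bounded by $(CA)^j$ (Rudelson and Vershynin, 2015).

**(F4)** If $K\subset\mathbb R^k$ is a symmetric convex body with $K\supset B$ and $\operatorname{vrad}K\le a$, then $K\cap E'\subset(4\pi a)^2B$ for some subspace $E'$ of dimension $\lfloor k/2\rfloor$. This is the volume ratio theorem of Szarek and Tomczak-Jaegermann (Pisier, 1989, Chapter 6).

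**(F5)** Let $S$ be real and log-concave, with mean zero, variance one and distribution function $F$. Its density lies between $c\min(F,1-F)$ and $1$, and $\Pr(|S|>t)\le Ce^{-ct}$ (Bobkov, 1999; Lovász and Vempala, 2007).

Let $\epsilon^{(N)}$ be $N^{-1/2}$ times the sum of $N$ independent copies of $\epsilon$.

**Lemma 1.** *Assume (C1) or (C2). Let $N\ge1$, $p\ge2$, and let $Z$ be a $j$-dimensional orthogonal projection of $\epsilon^{(N)}$. Then $Z$ has density at most $C^j$, and*
$$
\operatorname{vrad}K_p(Z)\le C\max(\sqrt p,\ p/\sqrt j).
$$
*Under (C2), moreover, $K_p(Z)\subset C\sqrt p\,B$.*

*Proof.* Under (C1), $Z$ is isotropic and log-concave. Apply (F1) and (F2), with $p'=\max(j,2)$ when $p>j$. Under (C2), $Z$ is isometric to an orthogonal projection of a vector with $Nd$ independent coordinates, so (F3) applies. In addition, $\mathbb Ee^{\theta^\top Z}\le e^{A^2|\theta|^2/2}$, which gives $\|\theta^\top Z\|_p\le C\sqrt p\,|\theta|$. ∎

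## Appendix B. Proof of the lower bound

### B.1 A subspace without high frequencies

Fix a unit vector $v\in V$, and let $f$ be the density of $Z=(v^\top\epsilon,\pi_W\epsilon)$ on $\mathbb R\times W$.

**Lemma 2.** *Assume (C1) or (C2), $q\ge16$ and $2\le p\le q$. There are a subspace $E\subset W$ of dimension at least $q/2$ and a set $T$ with $\Pr(Z\notin T)\le e^{-q}$ such that $f_T=f\mathbf 1_T$ satisfies*
$$
|\widehat f_T(t,\zeta)|\le\min\{3e^{-p},\ C\sqrt q/|\zeta|\}\qquad\text{for all } t\in\mathbb R,\ \zeta\in E,\ |\zeta|\ge C_2\sqrt p .
$$

*Proof.* **Truncation.** Let $T=10e\,K_{q+1}(Z)$. The unit ball of the norm $\theta\mapsto\|\theta^\top Z\|_{q+1}$ has a $1/2$-net, in that norm, of at most $5^{q+1}$ points. If $Z\notin T$, then some point $\theta$ of the net has $|\theta^\top Z|>5e$. Markov's inequality gives
$$
\Pr(Z\notin T)\le5^{q+1}(5e)^{-(q+1)}\le e^{-q}.
$$

**Random projection.** Put $\ell=\lfloor q/8\rfloor\ge q/16$ and $k=q-4\ell\ge q/2$. Let $E$ be a uniformly random $k$-dimensional subspace of $W$. For $\Psi\ge0$, polar coordinates give
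$$
\mathbb E\int_E|\zeta|^{4\ell}\Psi(\zeta)\,d\zeta=\frac{|S^{k-1}|}{|S^{q-1}|}\int_W\Psi\le q^{2\ell}\int_W\Psi .
$$
By Plancherel's theorem and Lemma 1, $\int|\widehat f_T|^2\le(2\pi)^{q+1}\sup f\le C^q$. Hence, with probability at least $2/3$,
$$
\int_{\mathbb R}\int_E|\zeta|^{4\ell}|\widehat f_T(t,\zeta)|^2\,d\zeta\,dt\le C^qq^{2\ell}.\tag{1}
$$

Let $f_E$ be the marginal of $f_T$ on $\mathbb R\times E$. Its Fourier transform is the restriction of $\widehat f_T$. Let $\Delta_E$ be the Laplacian in the $E$ variables. By (1), the distribution $\Delta_E^\ell f_E$ is an $L^2$ function of norm at most $C^qq^\ell$.

This function is supported in $\pi_{\mathbb R\times E}T$. By Lemma 1 that set has volume radius at most $C\sqrt q$. Its dimension lies between $q/2$ and $q$, so its volume is at most $C^q$. The Cauchy–Schwarz inequality gives $\int|\Delta_E^\ell f_E|\le C^qq^\ell$. Taking Fourier transforms and using $\ell\ge q/16$, we obtain
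$$
|\widehat f_T(t,\zeta)|\le(C_1\sqrt q/|\zeta|)^{2\ell}\qquad(t\in\mathbb R,\ \zeta\in E).\tag{2}
$$
Since $|\widehat f_T|\le1$, this implies $|\widehat f_T(t,\zeta)|\le C_1\sqrt q/|\zeta|$.

**Convolution powers.** Let $N=\lfloor q/p\rfloor$, so that $p\le q/N\le2p$. Lemma 1 is uniform in $N$, so the preceding argument also applies to $\epsilon^{(N)}$, with its own truncation set. Both versions of (2) hold with probability at least $2/3$, and we fix an $E$ for which both hold.

The projection of $\epsilon^{(N)}$ has characteristic function $\widehat f(\cdot/\sqrt N)^N$. Rescaling the second version of (2) and removing its truncation gives
$$
|\widehat f(t,\zeta)|^N\le e^{-q}+\big(C_1\sqrt{2p}/|\zeta|\big)^{2\ell}\qquad(t\in\mathbb R,\ \zeta\in E).
$$
For $|\zeta|\ge e^8C_1\sqrt{2p}$, the right side is at most $2e^{-q}$. Then $|\widehat f|\le2e^{-p}$, and so $|\widehat f_T|\le2e^{-p}+e^{-q}\le3e^{-p}$. ∎

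### B.2 A sphere of directions with light tails

**Lemma 3.** *Assume (C1) or (C2). Let $E$ be a subspace of dimension $k$, and let $2\le p\le k$. There are a subspace $E'\subset E$ of dimension $\lfloor k/2\rfloor$ and an odd continuous map $z\mapsto\theta(z)$ from the unit sphere of $E'$ to the unit sphere of $E$ such that $\|\theta(z)^\top\epsilon\|_p\le C\sqrt p$ for all $z$.*

*Proof.* Work in $E$, and let $K=K_p(\pi_E\epsilon)+\sqrt p\,B$. The formulas of Steiner and Kubota give
$$
(\operatorname{vrad}K)^k=\sum_{j=0}^k\binom kj\,p^{(k-j)/2}\ \mathbb E\{\operatorname{vrad}K_p(\pi_{G_j}\epsilon)\}^j ,
$$
where $G_j$ is a uniformly random $j$-dimensional subspace of $E$ and the last factor is $1$ for $j=0$. By Lemma 1 that factor is at most
$$
C^jp^{j/2}\max(1,p/j)^{j/2}\le C^jp^{j/2}e^{p/2}.
$$
As $p\le k$, it follows that $\operatorname{vrad}K\le C\sqrt p$. Applying (F4) to $K/\sqrt p$ gives a subspace $E'$ with $K\cap E'\subset C\sqrt p\,B$.

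For a unit vector $z\in E'$, the functional $x\mapsto z^\top x$ is bounded by $C\sqrt p$ on $K\cap E'$. By the Hahn–Banach theorem, there is a $w\in E$ with $\pi_{E'}w=z$ and
$$
h_K(w)=\|w^\top\epsilon\|_p+\sqrt p\,|w|\le C\sqrt p ,
$$
where $h_K$ is the support function of $K$.

The affine space $\{w\in E:\pi_{E'}w=z\}$ misses the origin, so $|w|$, and hence $h_K$, is strictly convex on it. The minimizer $w(z)$ of $h_K$ on this space is therefore unique. Uniqueness and compactness show that $w(z)$ is odd and continuous. Since $|w(z)|\ge1$, the map $\theta(z)=w(z)/|w(z)|$ has the required properties. ∎

### B.3 Proof of Theorem 1

Let $p=c_0\Lambda$, where the constant $c_0\le1/8$ is chosen below. If $p<2$, the theorem holds after enlarging $C$. We may therefore assume that $2\le p\le q/8$.

The inradius of a body is at most its volume radius. Lemma 1 applied to $\pi_V\epsilon$ thus gives a unit vector $v\in V$ with $\|v^\top\epsilon\|_p\le Cb$. Here $b=\max(\sqrt p,p/\sqrt r)$ under (C1), and $b=\sqrt p$ under (C2). For this $v$, take $E$ and $T$ from Lemma 2, and then $E'$ and $\theta(\cdot)$ from Lemma 3.

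Put $S_z=\{v+\theta(z)\}^\top\epsilon$. Then $\|S_z\|_p\le Cb$. By Markov's inequality, there is an $R=Cb$ with
$$
\Pr(|S_z|\ge R)\le e^{-p}\qquad\text{for all } z.\tag{3}
$$

Let $\nu_z$ be the law of $S_z$ restricted to the event $\{Z\in T\}$. Its Fourier transform is $\widehat\nu_z(t)=\widehat f_T(t,t\theta(z))$, which is continuous in $z$. Put $t_j=\pi j/R$ and $J=\lfloor C_2\sqrt p\,R/\pi\rfloor$. Since $L\le q$ and $L^{3/2}\le q\sqrt r$, both conditions give
$$
J\le Cb\sqrt p\le Cc_0q ,
$$
where $C$ does not depend on $c_0$. Fix $c_0$ so that $J\le q/16$. Then $2J\le q/8\le\dim E'-1$.

The Borsuk–Ulam theorem, applied to $z\mapsto(\widehat\nu_z(t_j))_{j=1}^J\in\mathbb R^{2J}$, gives a $z$ with
$$
\widehat\nu_z(t_j)=\widehat\nu_{-z}(t_j)\qquad(|j|\le J).
$$
The case $j=0$ is automatic, and negative $j$ follow by conjugation. For $|j|>J$ we have $|t_j|>C_2\sqrt p$, so Lemma 2 applies.

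Let $\bar\nu_{\pm z}$ be the reductions of $\nu_{\pm z}$ modulo $2R$, viewed as densities on $[-R,R)$. The Cauchy–Schwarz inequality and Parseval's identity give
$$
\Big(\int|\bar\nu_z-\bar\nu_{-z}|\Big)^2\le\sum_{|j|>J}|\widehat\nu_z(t_j)-\widehat\nu_{-z}(t_j)|^2\le C\sum_{j\ge1}\min\Big(e^{-2p},\frac{qR^2}{j^2}\Big)\le C\sqrt q\,Re^{-p}.
$$
By (3), reduction changes each measure by at most $2e^{-p}$ in $L^1$. Truncation changes it by at most $e^{-q}$. Hence
$$
\mathrm{TV}(S_z,S_{-z})\le Cq\,e^{-p/2}\le Ce^{-c\Lambda},
$$
where the factor $q$ is absorbed because $\Lambda\ge q^{2/3}$. Since $\theta(-z)=-\theta(z)$, the theorem follows with $\theta=\theta(z)$. ∎

### B.4 Proof of Theorem 2

Consider the two models with the identity link and indices $\beta_\pm$. Both belong to $\mathcal M$. Let $\tau$ be the distance in Theorem 1, and choose $c$ so that $n\tau\le1/100$.

The $n$ variables $\beta_+^\top\epsilon_i$ can be coupled with the $n$ variables $\beta_-^\top\epsilon_i$ so that all pairs agree with probability at least $0.99$. Use the same auxiliary randomness in both models. Since $\beta_+^\top x=\beta_-^\top x$ on $V$, induction on $i$ shows that the two data sets coincide on this event. By the triangle inequality, the larger of the two risks is at least $0.99/2$ times the distance between the two targets.

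For (a), evaluate at $x=\theta$, where the outcomes are $\beta_\pm^\top\epsilon\pm1/\sqrt2$. Chebyshev's inequality gives $\Pr(|\beta_+^\top\epsilon|<3/\sqrt2)\ge7/9$. Some interval of length $\sqrt2$ therefore has probability at least $7/27$. The two conditional laws are thus at distance at least $7/27-\tau$, and $0.495\,(7/27-0.01)>1/9$.

For (b), the two conditional means differ by $\sqrt2\,\theta^\top x$. This function has $L^2(Q)$ norm at least $\sqrt2\sigma$, and $0.495\sqrt2>2/3$. ∎

## Appendix C. Proof of the upper bound

### C.1 Properties of the noise

The next lemma holds for any subspaces $H,W\subset\mathbb R^d$ of dimensions $1\le m\le q$, with $L=q^{2/3}m^{1/3}$. Note that $m\le L$. Define
$$
\Pi_\beta(u)=\sum_{j=1}^q(w_j^\top\beta)(\cos ju-1).
$$
This function is linear in $\beta$ and is $q^{3/2}|\beta|$-Lipschitz in $u$. Orthogonality of the cosines on $[0,\pi]$ gives
$$
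|\pi_W\beta|\le\sqrt2\max_{0\le u\le\pi}|\Pi_\beta(u)|.\tag{4}
$$

**Lemma 4.** *For some $\eta\ge d^{-C}e^{-CL}$, the function $f=f_0+\eta\psi$ of Section 4.1 is a positive, isotropic, log-concave density. For unit $\beta$ and $t>0$,*
$$
\operatorname{Im}\widehat f(t\beta)=\eta\,t\,e^{-\gamma t^2/2}\,\Pi_\beta\big(t|\pi_H\beta|/\sqrt L\big).\tag{5}
$$
*If $\epsilon\sim f$, then for all Borel sets $\Omega$ and all $|x|\le1$,*
$$
\Pr(\epsilon+x\in\Omega)\le e^{CL}\Pr(\epsilon\in\Omega)^{1/2}.\tag{6}
$$

*Proof.* **The base law.** Under $\rho$, the moment $\mathbb E|z_1|^2$ is continuous in $\alpha$ and runs from $\infty$ to $0$. So some $\alpha$ makes it equal to $m$. Integration by parts then gives
$$
\alpha\sqrt m\ \mathbb E\{|z_1|^2(m+|z_1|^2)^{-1/2}\}=m .
$$
This implies $\alpha\ge1$. By (F5), $\mathbb E|z_1|^4\le Cm^2$, so the Cauchy–Schwarz inequality gives
$$
m^2\le\frac{\sqrt m}{\alpha}\,\mathbb E\{|z_1|^2(m+|z_1|^2)^{1/2}\}\le\frac{Cm^2}{\alpha}.
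$$
Thus $1\le\alpha\le C$. Differentiation gives
$$
|\nabla\Phi|\le\alpha\sqrt m,\qquad(1+|z_1|^2)^{-3/2}I\preceq\nabla^2\Phi\preceq\alpha I.\tag{7}
$$
At least half the mass of $\rho$ lies in $\sqrt{2m}\,B$, which has volume at most $C^m$. Hence $\rho(0)\ge c^m$. By (7), $1/\rho$ and its derivatives of order at most two are bounded by $C^me^{\alpha\sqrt m|z_1|}$.

**The perturbation.** The function $\widehat\chi_j$ extends to an entire function, because cosine is even. For real vectors $\zeta,b$, a square root of $(\zeta+ib)^\top(\zeta+ib)$ has imaginary part at most $|b|$ in absolute value. Consequently,
$$
|\widehat\chi_j(\zeta+ib)|\le\exp\{-\gamma|\zeta|^2/2+|b|^2/2+q|b|/\sqrt L\}.
$$
Shift the contour in the inversion formula by $ib$, with $b$ opposite to $z_1$ and $|b|=2\alpha\sqrt m$. Since $q\sqrt m/\sqrt L=L$ and $m\le L$, the function $\chi_j$ and its derivatives of order at most three are bounded by $e^{CL}e^{-2\alpha\sqrt m|z_1|}$.

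On $H^\perp$ we have $\phi_\gamma/\phi_1\le\sqrt2\,e^{-|z_2|^2/(4d)}$. So the derivatives of $\phi_\gamma$ of order at most three, divided by $\phi_1$ and multiplied by $1+|z_2|^2$, are bounded by $d^C$. By the product rule, $h=\psi/f_0$ satisfies
$$
|h|+|\nabla h|+\|\nabla^2h\|\le d^Ce^{CL}e^{-|z_1|}.
$$
Take $\eta=c\,d^{-C}e^{-CL}$ with $c$ small. Then $|\eta h|\le1/2$ and $\|\nabla^2\log(1+\eta h)\|\le(1+|z_1|^2)^{-3/2}$. By (7), $f=f_0(1+\eta h)$ is positive and log-concave.

**Moments and shifts.** By construction,
$$
\widehat\psi(\zeta)=i\,e^{-\gamma|\zeta|^2/2}\sum_{j=1}^q(w_j^\top\zeta)\{\cos(j|\pi_H\zeta|/\sqrt L)-1\}.
$$
This is $O(|\zeta|^3)$ at the origin, so the moments of $\psi$ up to order two vanish. Hence $f$ is an isotropic probability density. Since $\widehat f_0$ is real, (5) follows.

Finally, $1/2\le f/f_0\le3/2$ and (7) give $\int f(z-x)^2/f(z)\,dz\le\frac92e^{\alpha\sqrt m+1}$ for $|x|\le1$. The Cauchy–Schwarz inequality yields (6). ∎

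### C.2 Removing the unknown link

Let $(g,\beta)$ and $(\tilde g,\tilde\beta)$ belong to $\mathcal M$, with conditional laws $P_x$ and $\tilde P_x$. Let $F$ and $\tilde F$ be the distribution functions of $S=\beta^\top\epsilon$ and $\tilde S=\tilde\beta^\top\epsilon$. Set $g^{-1}=-\infty$ below the range of $g$ and $g^{-1}=+\infty$ above it. Then $P_x$ has distribution function $F\{g^{-1}(y)-\beta^\top x\}$.

**Lemma 5.** *Assume (C1), and suppose that $D(P_x,\tilde P_x)\le\tau$ for all $x\in\mathcal A$. With $\omega=r\tau^{1/6}$,*
$$
|\pi_V(\beta-\tilde\beta)|+\int|F-\tilde F|\le C\omega .
$$

*Proof.* The left side is at most $4$, so we may assume that $\omega$ is below a small constant. We may also assume $\tau>0$, since the case $\tau=0$ follows by taking a limit. Write $\beta_i=e_i^\top\beta$, $\tilde\beta_i=e_i^\top\tilde\beta$ and $G=\tilde g^{-1}\circ g$. The hypothesis gives
$$
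|F(s-t\beta_i)-\tilde F\{G(s)-t\tilde\beta_i\}|\le\tau\qquad(s\in\mathbb R,\ 0\le t\le1,\ i\le r).\tag{8}
$$
Let $I=\{s:\tau^{1/3}\le F(s)\le1-\tau^{1/3}\}$. By (F5) and Chebyshev's inequality, its length lies between $1/2$ and $2\tau^{-1/6}$. By (8), $G$ is finite on $I$.

**The map $G$ is nearly affine.** Suppose that $s$ and $s-t\beta_i$ lie in $I$. By (8), the values of $\tilde F$ at $G(s)-t\tilde\beta_i$ and at $G(s-t\beta_i)$ are both within $\tau$ of $F(s-t\beta_i)$. Between these two points the density of $\tilde S$ is at least $c\tau^{1/3}$, by (F5). Therefore
$$
|G(s)-G(s-t\beta_i)-t\tilde\beta_i|\le C\tau^{2/3}.\tag{9}
$$
Choose $i$ with $|\beta_i|\ge1/(2\sqrt r)$, and put $\lambda=\tilde\beta_i/\beta_i$. Any two points of $I$ are joined by at most $C\sqrt r\,\tau^{-1/6}$ steps of length at most $|\beta_i|$. Summing (9) over the steps gives a number $b$ with
$$
|G(s)-\lambda s-b|\le C\sqrt{r\tau}\qquad(s\in I).\tag{10}
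$$
Now apply (9) with $t=1/2$ to every coordinate, and use (10). This gives
$$
|\pi_V(\tilde\beta-\lambda\beta)|\le Cr\sqrt\tau.\tag{11}
$$

**The affine map is nearly the identity.** By (8) and (10), $|F(s)-\tilde F(\lambda s+b)|\le C\sqrt{r\tau}$ on $I$. Evaluating at the endpoints of $I$ shows that $\lambda>0$. By monotonicity, the distribution functions of $S$ and $S^*=(\tilde S-b)/\lambda$ then differ by at most $C\omega^2$ on the whole line.

In particular, $\Pr(|\tilde S-b|\le2\lambda)\ge1/2$. The density of $\tilde S$ is at most $1$, so $\lambda\ge1/8$. Since $\Pr(|\tilde S|\le2)\ge3/4$, we also have $|b|\le2\lambda+2$. Thus $|S^*|\le8|\tilde S|+18$. By (F5), the two distribution functions differ at $s$ by at most
$$
\min(C\omega^2,Ce^{-c|s|})\le C\omega e^{-c|s|/2}.
$$
Integrating shows that the first two moments of $S$ and $S^*$ differ by at most $C\omega$. As $S^*$ has mean $-b/\lambda$ and variance $\lambda^{-2}$, we get $|\lambda-1|+|b|\le C\omega$. Together with (11), this bounds $|\pi_V(\beta-\tilde\beta)|$. Finally, $\int|F-\tilde F|\le C\omega+\mathbb E|S^*-\tilde S|\le C\omega$. ∎

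### C.3 Proof of Theorem 3

Use the noise of Lemma 4, and let $0<\delta\le1/2$. We first show that the hypothesis of Lemma 5 implies
$$
\sup_{|x|\le1}D(P_x,\tilde P_x)\le2\delta+d^Ce^{CL/\delta^2}\tau^{1/24}.\tag{12}
$$
We may assume $\omega\le1$, since otherwise the right side exceeds $1$.

**The hidden part of the index.** Put $a=|\pi_H\beta|$ and $\tilde a=|\pi_H\tilde\beta|$. Whether $H=V$ or $H=W$, Lemma 5 gives $|a^2-\tilde a^2|\le C\omega$, and hence $|a-\tilde a|\le C\sqrt\omega$.

If $a<\delta$, then $H=W$ by the definition of $\mathcal M$. In that case $|\pi_W(\beta-\tilde\beta)|\le a+\tilde a\le2\delta+C\sqrt\omega$.

Suppose that $a\ge\delta$. Integration by parts gives $|\widehat f(t\beta)-\widehat f(t\tilde\beta)|\le t\int|F-\tilde F|\le Ct\omega$. Apply (5) at $t=u\sqrt L/a$, for $0<u\le\pi$, to obtain
$$
|\Pi_\beta(u)-\Pi_{\tilde\beta}(u\tilde a/a)|\le C\omega\,\eta^{-1}e^{\pi^2L/(2\delta^2)}.
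$$
Replacing $u\tilde a/a$ by $u$ costs at most $Cq^{3/2}\sqrt\omega/\delta$. We can then apply (4) to $\beta-\tilde\beta$. In both cases,
$$
|\beta-\tilde\beta|\le2\delta+d^Ce^{CL/\delta^2}\sqrt\omega.\tag{13}
$$

**Prediction.** The function $F-\tilde F$ is $1$-Lipschitz, so Lemma 5 gives $\sup|F-\tilde F|\le C\sqrt\omega$. Fix $y$, and put $s=g^{-1}(y)$ and $\tilde s=\tilde g^{-1}(y)$. The hypothesis at $x=0$ gives $|F(s)-F(\tilde s)|\le C\sqrt\omega$. Apply (6) to the slab in which $\beta^\top z$ lies between $s$ and $\tilde s$. For $|x|\le1$, this yields
$$
|F(s-\beta^\top x)-F(\tilde s-\beta^\top x)|\le e^{CL}\omega^{1/4}.
$$
In addition,
$$
|F(\tilde s-\beta^\top x)-\tilde F(\tilde s-\tilde\beta^\top x)|\le C\sqrt\omega+|\beta-\tilde\beta|.
$$
These two bounds and (13) prove (12).

**Part (a).** If $\tau=0$, letting $\delta\to0$ in (13) gives $\beta=\tilde\beta$. Then $F\circ g^{-1}=F\circ\tilde g^{-1}$. Since $f$ is positive, $F$ is strictly increasing, and so $g=\tilde g$.

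**Part (b).** Use the estimator of Section 4.2. If $n<|\Gamma|$, the claimed bound exceeds $1$, so assume $n\ge|\Gamma|$. The Dvoretzky–Kiefer–Wolfowitz inequality $\Pr\{D(\mathbb P_x,P_x)>t\}\le2e^{-2n_0t^2}$ (Massart, 1990) gives $\mathbb ED(\mathbb P_x,P_x)^2\le1/n_0$. Hence
$$
\mathbb E\max_{x\in\Gamma}D(\mathbb P_x,P_x)\le(|\Gamma|/n_0)^{1/2}\le Crn^{-1/4}.
$$
By (F5), the map $x\mapsto P_x$ is $1$-Lipschitz in $D$ for every member of $\mathcal M$. Therefore
$$
\tau:=\sup_{x\in\mathcal A}D(\widehat P_x,P_x)\le2\max_{x\in\Gamma}D(\mathbb P_x,P_x)+\frac1n+\frac2{k_n},
$$
and $\mathbb E\tau\le Crn^{-1/4}$. Substituting in (12) and using Jensen's inequality completes the proof. ∎

### C.4 Proof of Corollary 2

The first statement is Theorem 1 with $q=\lfloor d/2\rfloor$, for which $L=q$.

For the second, apply Lemma 4 with $H=W=\mathbb R^d$, so that $L=d$. Let $\beta\ne\tilde\beta$ be unit vectors. By (4), there is a $u\in[0,\pi]$ with $|\Pi_{\beta-\tilde\beta}(u)|\ge|\beta-\tilde\beta|/\sqrt2$. Since $\Pi_{\beta-\tilde\beta}(0)=0$, the Lipschitz bound forces $u\ge d^{-3/2}/\sqrt2$. At $t=u\sqrt d$, equation (5) gives
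$$
2\,\mathrm{TV}(\beta^\top\epsilon,\tilde\beta^\top\epsilon)\ge|\widehat f(t\beta)-\widehat f(t\tilde\beta)|\ge\frac{\eta}{2d}\,e^{-\pi^2d/2}\,|\beta-\tilde\beta| .
$$
Since $\eta\ge e^{-Cd}$, the claim follows. ∎
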